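# DriftWatch: The Exact Competitive Ratio of Learning under Abrupt Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner on a drifting stream can be measured against an oracle that restarts training at every drift. We determine the best possible ratio between their excess risks, including its leading constant, for smooth and strongly convex risks with sub-Gaussian gradient noise. Our algorithm wraps a base learner, keeps a constant number of models, and has constant amortized overhead. Its guarantee holds in expectation at every time, after a constant number of post-drift points, with no condition on the size or number of drifts. For Gaussian mean estimation in dimension $d$, when $n$ of the $t$ points seen so far follow the last drift, the optimal ratio is asymptotically $\max\{1,x\}$, where $x\ge0$ solves $x-\ln(1+x)=\frac2d\ln\frac tn$. In particular, knowing the drift times gives no first-order advantage as long as $t/n\le(e/2)^{d/2}$. A variant for finite-variance noise lowers the competitive ratio $7/4^{1-\alpha}$ of DriftSurf to $1$ for every $\alpha<1$.

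## 1 Introduction

A model trained on a stream should use every point that came from the current distribution, and should not be misled by the others. If the times of concept drift were announced, one would simply restart at each of them. Tahmasbi, Jothimurugesan, Tirthapura and Gibbons [18] call this oracle algorithm Aware. They ask how closely an efficient algorithm can follow its risk at each individual time.

Their answer is DriftSurf. Suppose that the error on $n$ points is bounded by $\mathcal H(n)=hn^{-\alpha}$, with $1/2\le\alpha\le1$. Their main result [18, Lemma 5] states that, after a waiting period and outside a failure event, DriftSurf in its stable state is within a factor $7/4^{1-\alpha}$ of Aware's bound. This factor lies between $3.5$ and $7$. The waiting period depends on two probabilities, of noticing a drift and of then switching models, which are left as parameters. The failure probability cannot be taken below a floor set by the false alarm rate.

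Later window-selection methods [14, 16] need no detection probabilities. However, they lose unspecified constant factors and logarithmic factors, and they compare logarithmically many windows at each step. We know of no result that identifies the optimal ratio.

We give an algorithm, DriftWatch, that attains it. Let $\mu$ be the strong convexity parameter, $\nu^2$ the variance proxy of the gradient noise, and $\mathcal H$ the excess risk bound of the base learner. Define $\Gamma(u)\ge0$ by

$$\Gamma-d\ln(1+\Gamma/d)=2u .$$

Theorem 1 shows that, for every $\epsilon>0$ and a suitable constant $A$, the expected excess risk of DriftWatch is at most

$$(1+\epsilon)\max\Big\{\mathcal H(n),\ \frac{\nu^2}{2\mu n}\,\Gamma\Big(\ln\frac tn+A\Big)\Big\}.$$

The first entry is the cost of learning, and the second is the cost of not knowing when the drift occurred. The algorithm pays only the larger of the two. Theorem 2 gives a matching lower bound, which holds even for a single drift and unlimited computation. Theorem 3 returns to the loss assumptions and the performance measure of [18] and obtains ratio $1$ without sub-Gaussian noise.

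## 2 Related Work

Three families of methods are relevant: window selection, drift detection, and ensembles.

Window selection descends from Lepskii's method [15]. Mazzetto and Upfal [16] treat general function classes and obtain error of order $\sqrt{\log(\log n/\delta)/n}$ with probability $1-\delta$. Huang and Wang [14] cover strongly convex risks. Their tolerance at a window of $n$ points has order $d\log t/n$, and they solve up to $O(\log t)$ empirical risk minimization problems per step. Our drift term is $O((d+\log(t/n))/n)$, has the optimal constant, and needs constant overhead. Both papers also handle gradual drift, which we do not. Han, Huang and Wang [11] select among trained models on adaptive validation windows, and our last stage uses a simple rule of this kind. Demidovich and Richtárik [9] give bounds that match up to constants and conditioning factors when the drift speed is known.

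Drift detection methods shorten or discard the training window when a test fires, as in ADWIN [3] and DriftSurf [18]. Gafni, Iyengar and Zeevi [10] track a mean through $S$ changes without detectability assumptions. They obtain the nearly optimal order $(S+1)\log T$ for the cumulative squared error. Zhou and Lin [19] test gradients at a frozen earlier iterate, as we also do.

Ensembles [7, 12] run logarithmically many learners and bound the regret on every interval. Like [10], they control a sum of errors. This neither implies nor follows from the optimal bound at each time that we seek.

We borrow several tools. The test statistic comes from high-dimensional mean testing [1, 6], the grid of windows resembles exponential histograms [8], and the finite-variance variant uses majority boosting [13, 17]. The lower bound is a constrained risk argument in the tradition of Bickel [2] and Brown and Low [4], from which a logarithmic price in one dimension is familiar. Cai and Low [5] show that such a price can disappear as the loss becomes less local. What is new here is the exact dependence on $d$ and $t/n$ together, and an efficient algorithm that attains it for general losses after an arbitrary history.

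## 3 Model and Preliminaries

Points arrive one at a time, and after $t$ points the algorithm holds a model $w_t$ in a closed convex set $\mathcal F\subseteq\mathbb R^d$. Batched arrivals are covered by reading $w_t$ at the end of each batch. As in [18], past points may be stored and revisited.

In a **$(t,n)$-stream**, the first $t-n$ points are fixed and arbitrary, and the last $n$ are i.i.d. from an unknown distribution $I$. By conditioning on the past, this covers every sequence of earlier drifts. We call a set of points *clean* if it lies among the last $n$.

The loss $f_x(w)$ is continuously differentiable in $w$. The expected risk is $\mathcal R(w)=\mathbb E_{x\sim I}f_x(w)$, with minimizer $w^*\in\mathcal F$, and the excess risk is $\mathrm{Exc}(w)=\mathcal R(w)-\mathcal R(w^*)$. The empirical risk on a sample $\mathcal S$ is $\mathcal R_{\mathcal S}$. The following assumptions concern only the current distribution, and their constants are known to the algorithm.

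**(A1)** $\mathcal R$ is $\mu$-strongly convex on $\mathbb R^d$ with $L$-Lipschitz gradient. Put $\kappa=L/\mu$.

**(A2)** For all $w\in\mathcal F$ and $y\in\mathbb R^d$, $\ \mathbb E\exp\langle y,\nabla f_x(w)-\nabla\mathcal R(w)\rangle\le e^{\nu^2\|y\|^2/2}$. Put $v=\nu^2/(2\mu)$.

**(A3)** The base learner Train maps $k$ points to $\mathcal F$ using at most $\rho k$ gradients. For some $\gamma\ge1$ and $\mathcal H(k)=hk^{-\alpha}$ with $1/2\le\alpha\le1$, its output $w$ on $k$ i.i.d. points satisfies

$$\Pr[\mathrm{Exc}(w)>\mathcal H(k)+\gamma v\Gamma(u)/k]\le e^{-u}\qquad(u>0).$$

Regularized logistic regression with bounded features satisfies (A1) and (A2). Lemma 1 supplies a learner for (A3).

Write $G(w)=\|\nabla\mathcal R(w)\|^2/(2\mu)$. Standard consequences of (A1) are

$$\tfrac\mu2\|w-w^*\|^2\le\mathrm{Exc}(w)\le G(w)\le\kappa\,\mathrm{Exc}(w),\qquad \sqrt{\mathrm{Exc}(w)}\le\sqrt{\mathrm{Exc}(z)}+\sqrt{L/2}\,\|w-z\|.\tag{1}$$

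Let $\phi(\lambda)=-\ln(1-\lambda)-\lambda$. For $u>0$,

$$\Gamma(u)=\min_{0<\lambda<1}\frac{d\phi(\lambda)+2u}{\lambda},\qquad \max\{2u,2\sqrt{du}\}\le\Gamma(u)\le2u+2\sqrt{du}.\tag{2}$$

The identity follows by differentiation, and the bounds follow from $\lambda^2/2\le\phi(\lambda)\le\lambda^2/(2-2\lambda)$. Thus $\Gamma$ is increasing and concave with $\Gamma(0)=0$. In particular, it is subadditive and $\Gamma(au)\le a\Gamma(u)$ for $a\ge1$.

We have two goals, parallel to those of [18]. Goal **(G1)** is that the guarantee should take effect soon after a drift. Goal **(G2)** is that the risk should from then on be as close as possible to $\mathcal H(n)$.

## 4 DriftWatch: Adaptive Learning with a Sentinel Model

DriftWatch has two parts. One model, the *sentinel*, determines how far back the data can be trusted. A constant number of *candidate* models then recover the constant factor that the sentinel loses.

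**Parameters.** Fix $\epsilon\le1/10$. Let $q$ and $Q$ be the least powers of two with

$$q\ge2/\epsilon,\qquad 8\kappa\,(Q^{-1/2}+\gamma/Q)\le\epsilon^2.\tag{3}$$

Let $K_0=qQ^2$. The constant $A\ge2/\epsilon$ is chosen last, large enough in terms of $\epsilon,\kappa,\gamma$.

**Rounds and windows.** Round $s$ consumes one training point $x_s$ and, if $q$ divides $s$, one further point $y_s$ that is reserved for validation. Until the statement of Theorem 1, time is counted in rounds. The window lengths form the grid

$$\mathcal K=\{i2^j:\ q\le i<2q,\ j\ge0\},\qquad g(i2^j)=2^j .$$

For $k\in\mathcal K$ with $k\le s$, the window $W_k(s)$ consists of the $k$ rounds ending at $b=g(k)\lfloor s/g(k)\rfloor$. It lies within the last $(1+1/q)k$ rounds, and it moves only once in $g(k)>k/(2q)$ rounds. Let $V_k(s)$ be its set of validation points, so that $|V_k(s)|\ge k/(2q)$.

The target error at length $k\le s$ is

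$$\tau_s(k)=\max\{\mathcal H(k),\ v\,\Gamma(\ln(s/k)+A)/k\}.$$

It is nondecreasing in $s$. By concavity of $\Gamma$ and $A\ge2/\epsilon$,

$$(k'/k)^{1/2}\le\tau_s(k)/\tau_s(k')\le(k'/k)^{1+\epsilon/2}\qquad(k\le k'\le s).\tag{4}$$

**The sentinel.** The state of the algorithm is a *level* $K\ge K_0$, which is a power of two. For $s\ge2K$, the sentinel $z_K(s)$ is Train applied to the training points of rounds $(b'-2K,\,b'-K]$, where $b'=K\lfloor s/K\rfloor$. This block lies within the last $3K$ rounds and avoids the last $K$.

On a window $W$ of length $k$, we estimate $G(z)$ by

$$U(z,W)=\frac1{2\mu k(k-1)}\sum_{i\ne j\in W}\langle\nabla f_{x_i}(z),\nabla f_{x_j}(z)\rangle .$$

Level $K$ *fails* at round $s$ if $s<2K$, or if some $k\in\mathcal K$ with $k\le K/Q$ has

$$U(z_K(s),W_k(s))>(1+6\epsilon)\,\tau_b(k),\tag{5}$$

where $b$ is the last round of $W_k(s)$. These windows are disjoint from the sentinel's training block.

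> **Algorithm 1: DriftWatch, processing round $s$.** Initially $K=K_0$.
>
> 1. If $K$ divides $s$, set $K\leftarrow2K$.
> 2. While $K>K_0$ and level $K$ fails, set $K\leftarrow K/2$. If now $s<2K$, output any model and end the round.
> 3. Let $z=z_K(s)$ and $r=4\sqrt{\tau_s(K/Q)/\mu}$. For $k\in\mathcal K\cap[K/Q,\min(8K,s)]$, let $\bar w_k$ be Train applied to the training points of $W_k(s)$. The *pool* consists of $z$ and those $\bar w_k$ with $\|\bar w_k-z\|\le r$.
> 4. Let $\delta=\epsilon\tau_s(K)$. For $k\in\mathcal K\cap[K/Q^2,\min(8K,s)]$, a pool model is *acceptable at $k$* if its empirical risk on $V_k(s)$ is within $\delta$ of the minimum over the pool.
> 5. Output a pool model that is acceptable at the greatest number of consecutive lengths, counted from the shortest.

We write $K_s$ for the level at the end of round $s$. The level and the pool do not depend on the validation points. Models and statistics are recomputed only when their inputs change.

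## 5 Analysis of DriftWatch

**Aware** runs Train on exactly the points since the last drift, so its benchmark is $\mathcal H(n)$. One pass of stochastic gradient descent (SGD) is an admissible base learner. All proofs are in Appendix A.

**Lemma 1.** *Assume (A1) and $\|w_0-w^*\|\le D$. Run projected SGD from $w_0$ with steps $1/(\mu(i+\kappa-1))$, $i=1,\dots,k$, and return the last iterate $w$.*

*(a) If the stochastic gradients are unbiased with variance at most $\sigma^2$, then $\mathbb E\|w-w^*\|^2\le(L^2D^2+\sigma^2)/(\mu^2k)$.*

*(b) Under (A2), assumption (A3) holds with $\rho=\alpha=1$, $\gamma=2\kappa$ and $h=\kappa(2vd+L^2D^2/\mu)$.*

The exact constant in our results comes from the following deviation bounds.

**Lemma 2.** *Assume (A2). Let $z\in\mathcal F$ be fixed, let $W$ consist of $k\ge2$ i.i.d. points, and let $u>0$. Then $U=U(z,W)$ satisfies*

$$\text{(a)}\ \ \Pr\Big[U\ge\frac{G(z)}\epsilon+\frac{v\Gamma(u)}{k-1}\Big]\le e^{-(1-\epsilon)u},\qquad
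\text{(b)}\ \ \Pr\Big[U\le\frac{G(z)}{1+\epsilon}-\frac{2v\sqrt d\,(1+u)}{\epsilon k}\Big]\le e^{-u}.$$

Because $U$ omits the diagonal terms, it is affine in each gradient. Its moment generating function is therefore at most the Gaussian one, with no loss in constants.

In Sections 5.1 and 5.2 we assume (A1)–(A3). There and in the corresponding proofs, $C$ denotes a constant that depends only on $\epsilon,\kappa,\gamma$, and not on $A$.

### 5.1 Stationary Environment

We first show that a sentinel trained on the current distribution is seldom rejected.

**Lemma 3.** *Suppose that the rounds $(s-3J,s]$ are clean. For each $k\in\mathcal K$ with $k\le J/Q$, condition (5) holds at level $J$ with probability at most $2e^{-A}(2k/s)^{1+\epsilon}$.*

The level climbs quickly, so only recent rejections can keep it low. This removes all dependence on the earlier history.

**Corollary 1.** *On a $(t,n)$-stream, every power of two $K\in[K_0,n/8]$ satisfies $\Pr[K_t\le K]\le Ce^{-A}(K/t)^{1+\epsilon}$.*

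### 5.2 In Presence of Abrupt Drifts

After a drift, the sentinel may still be trained on old data. We do not show that the drift is detected. We show that a sentinel which survives its tests is accurate, whatever it was trained on.

Let $k_*$ be the largest element of $\mathcal K$ with $(1+1/q)k_*\le n$. Then $W_k(t)$ is clean for all $k\le k_*$, and $k_*\ge n/(1+1/q)^2$. Call a random variable $\zeta\ge0$ *standard* if $\Pr[\zeta>u]\le e^{-u}$ for all $u>0$.

**Lemma 4.** *On a $(t,n)$-stream with $n\ge8K_0$, there is a standard $\zeta$ such that, whenever $K_t>n/8$,*

$$\mathrm{Exc}(z_{K_t}(t))\le(1+8\epsilon+C\zeta/\sqrt A)\ \tau_t(\min\{k_*,K_t/Q\}).$$

If the drift is very recent compared with $K_t$, the whole pool is close to the sentinel and inherits its accuracy. Otherwise there are enough validation points to find a nearly best model in the pool. This gives our main result, in which $t$ and $n$ count points again.

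**Theorem 1.** *Assume (A1)–(A3). For every $\epsilon>0$, DriftWatch can be tuned so that, on every $(t,n)$-stream with $n\ge n_0$,*

$$\mathbb E\,\mathrm{Exc}(w_t)\le(1+\epsilon)\max\Big\{\mathcal H(n),\ \frac vn\,\Gamma\Big(\ln\frac tn+A\Big)\Big\}.$$

*The constants $A$ and $n_0$ depend only on $\epsilon,\kappa,\gamma$. The algorithm is given neither $n$ nor a horizon.*

**Lemma 5.** *DriftWatch keeps at most $C$ models. On any stream, the first $t$ points cost at most $C(1+\rho)t$ evaluations of a loss or a gradient, and $Cdt$ further operations outside Train. Here an evaluation of the scalar $\tau$ counts as one operation.*

Since $\Gamma(u)\le d+3u$, Theorem 1 meets both goals when $\alpha<1$. The risk is at most $(1+\epsilon)\mathcal H(n)$ as soon as $n\ge n_0$ and

$$n\ge\big(v(d+3\ln t+3A)/h\big)^{1/(1-\alpha)}.\tag{6}$$

### 5.3 Optimality of the Ratio

In the *Gaussian problem*, $\mathcal F=\mathbb R^d$, $f_x(w)=\frac\mu2\|w-x\|^2$, and $I=N(\theta,(\nu/\mu)^2\mathrm{Id})$. The mean of $k$ points has excess risk $v\chi^2_d/k$. By Chernoff's bound and (2), it satisfies (A3) with $\gamma=1$ and $\mathcal H(k)=vd/k$. Here $\mathcal H(n)$ is exactly the expected excess risk of Aware.

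**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $A'=A'(\epsilon)$ with the following property. Suppose that an algorithm for the Gaussian problem has $\mathbb E\,\mathrm{Exc}(w_t)\le Bvd/t$ when all $t$ points have mean $0$. Then for every $n<t$ there is a stream with $t-n$ points of mean $0$, followed by $n$ points of another mean, on which*

$$\mathbb E\,\mathrm{Exc}(w_t)\ge(1-\epsilon)\,\frac vn\max\Big\{d,\ \Gamma\Big(\Big(\ln\frac t{Bn}-A'\Big)_+\Big)\Big\}.$$

Together, the two theorems identify the ratio $\mathbb E\,\mathrm{Exc}(w_t)/(vd/n)$. Define

$$c^*(y)=\max\{1,\ \Gamma(\ln y)/d\}.$$

**Corollary 2.** *Consider the Gaussian problem with $n_0\le n<t$.*

*(a) As $d+t/n\to\infty$, DriftWatch has ratio at most $(1+\epsilon+o(1))\,c^*(t/n)$. Every algorithm whose ratio is bounded on drift-free streams has worst-case ratio at least $(1-o(1))\,c^*(t/n)$.*

*(b) As $t\to\infty$, uniformly in $d$, every algorithm has ratio at least $(1-o(1))\,c^*(t)$ on some stream with $n_0\le n\le t$. DriftWatch has ratio at most $(1+\epsilon+o(1))\,c^*(t)$ on all such streams.*

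We have $c^*(y)=1$ exactly when $y\le(e/2)^{d/2}$, and $c^*(y)\sim(2/d)\ln y$ when $\ln y\gg d$.

Theorem 2 also shows that the waiting time (6) has the optimal order in $t$. An algorithm with drift-free risk $O(t^{-\alpha})$ has $B=O(t^{1-\alpha})$. For $n=o((\ln t)^{1/(1-\alpha)})$, its worst-case risk is then $\Omega(\ln t/n)$, which is not $O(n^{-\alpha})$.

### 5.4 Without Sub-Gaussian Noise

The analysis in [18] measures a model by $\mathrm{SUBOPT}_{\mathcal S}(w)=\mathcal R_{\mathcal S}(w)-\min\mathcal R_{\mathcal S}$, where $\mathcal S$ consists of the $n$ points since the drift. It calls an algorithm *$c$-risk-competitive* if $\mathbb E\,\mathrm{SUBOPT}_{\mathcal S}\le c(1+o(1))\mathcal H(n)$. We now replace (A1)–(A3) by its assumptions on the losses, taken over $\mathcal F=\mathbb R^d$.

**(B)** Each $f_x$ is convex with $L$-Lipschitz gradient, and empirical risks are $\mu$-strongly convex. Every i.i.d. sample $\mathcal S$ of size $k$ satisfies $\mathbb E\sup_w|\mathcal R(w)-\mathcal R_{\mathcal S}(w)|\le\mathcal H(k)/2$.

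**Theorem 3.** *Assume (B), and let a bound $D\ge\|w_0-w^*\|$ be given. There is a variant of DriftWatch that uses $O(1)$ gradients per point, amortized, and a constant $C=C(\mu,L,h,D)$, such that on every $(t,n)$-stream with $t\ge3$ and $n\ge C\ln^2t$,*

$$\mathbb E\,\mathrm{SUBOPT}_{\mathcal S}(w_t)\le C\ln t/n .$$

*For $1/2\le\alpha<1$, it is therefore $1$-risk-competitive after $O((\ln t)^{1/(1-\alpha)})$ post-drift points.*

This guarantee has no failure event and involves no detection probabilities. It also does not use the assumption of [18] on the bias caused by arrival order.

## 6 Conclusion

The excess risk attainable after an unannounced drift is the larger of the oracle's risk and an explicit testing cost, and constant computational overhead suffices to attain it. The result has limits. The exact constant requires sub-Gaussian noise and known problem parameters. The running time is amortized, and the number of models, although constant, exceeds the two used by DriftSurf. We have not optimized $A$ and $n_0$ or run experiments. Exact constants under gradual drift remain open.

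## A Proofs from the Analysis of DriftWatch

### A.1 The Base Learner and the Test

**Proof of Lemma 1.** Let $w_i$ be the iterates, $\xi_i$ the gradient noise at step $i$, $a_i=i+\kappa-1$, and $\Delta_i=\mu a_i(w_i-w^*)$. An exact gradient step of size $1/(\mu a_i)\le1/L$ contracts the distance to $w^*$ by the factor $a_{i-1}/a_i$. Projection does not increase this distance. Hence $\|\Delta_i\|\le\|m_i-\xi_i\|$, where $m_i$ is determined by the past and $\|m_i\|\le\|\Delta_{i-1}\|$. Also $\|\Delta_0\|\le LD$. So $\mathbb E\|\Delta_k\|^2\le L^2D^2+k\sigma^2$, which gives (a) because $a_k\ge k$.

For (b), write $e^{\lambda\|y\|^2}=\mathbb E_Ze^{\sqrt{2\lambda}\langle Z,y\rangle}$ with $Z$ standard Gaussian. By (A2), for fixed $m$ and $0<2\lambda\nu^2<1$,

$$\mathbb Ee^{\lambda\|m-\xi\|^2}\le(1-2\lambda\nu^2)^{-d/2}\exp\frac{\lambda\|m\|^2}{1-2\lambda\nu^2}.$$

Applying this backwards from step $k$, the factors telescope to

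$$\mathbb Ee^{\lambda\|\Delta_k\|^2}\le(1-2\lambda k\nu^2)^{-d/2}\exp\frac{\lambda L^2D^2}{1-2\lambda k\nu^2}.$$

Take $\lambda=1/(4k\nu^2)$. With probability at least $1-e^{-u}$, we get $\|\Delta_k\|^2\le2L^2D^2+2kd\nu^2+4k\nu^2u$. Now use $\mathrm{Exc}(w_k)\le\kappa\|\Delta_k\|^2/(2\mu k^2)$ and $2u\le\Gamma(u)$. ∎

**Proof of Lemma 2.** Put $Y=kU/v$ and $a=kG(z)/v$. When the other points are fixed, $Y$ is affine in the gradient noise of any one point. By (A2), replacing that noise by $N(0,\nu^2\mathrm{Id})$ cannot decrease $\mathbb Ee^{\lambda Y/2}$, for either sign of $\lambda$. We replace all $k$ noise vectors in turn.

For vectors $p_1,\dots,p_k$ with mean $\bar p$,

$$\frac{\sum_{i\ne j}\langle p_i,p_j\rangle}{k(k-1)}=\|\bar p\|^2-\frac{\sum_i\|p_i-\bar p\|^2}{k(k-1)}.$$

In the Gaussian case, therefore, $Y=X-X'/(k-1)$. Here $X$ is $\chi^2_d$ with noncentrality $a$, and $X'$ is an independent $\chi^2_{d(k-1)}$. Thus in general, for $|\lambda|<1$,

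$$\ln\mathbb Ee^{\lambda Y/2}\le\frac{\lambda a}{2(1-\lambda)}+\frac d2\Big[\phi(\lambda)+(k-1)\,\phi\Big(\frac{-\lambda}{k-1}\Big)\Big].\tag{7}$$

(a) Let $k'=k/(k-1)$. Since $\phi(-y)\le y^2/2\le\phi(y)$ on $[0,1)$, the bracket is at most $k'\phi(\lambda)$ for $\lambda>0$. Let $\lambda_*$ attain the minimum in (2), and take $\lambda=(1-\epsilon)\lambda_*$. Then $1-\lambda\ge\epsilon$, and $\phi(\lambda)\le(1-\epsilon)\phi(\lambda_*)$ by convexity. Markov's inequality gives

$$\Pr[Y\ge a/\epsilon+k'\Gamma(u)]\le\exp\Big(-\tfrac{(1-\epsilon)k'}2\big(\lambda_*\Gamma(u)-d\phi(\lambda_*)\big)\Big)=e^{-(1-\epsilon)k'u}.$$

(b) Take $\lambda=-\beta$ with $\beta=\epsilon/\sqrt d$. The bracket in (7) is at most $2\beta^2$, so

$$\Pr[Y\le a/(1+\beta)-2d\beta-2u/\beta]\le e^{-u}.$$

Finally, $\beta\le\epsilon$ and $2d\beta+2u/\beta\le2\sqrt d(1+u)/\epsilon$. ∎

### A.2 In a Stationary Environment

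**Proof of Lemma 3.** Let $b\ge s/2$ be the last round of $W_k(s)$. Put $\ell=\ln(b/k)+A$, $\tau=\tau_b(k)$ and $z=z_J(s)$. By (A3), (1) and (3), except with probability $e^{-2\ell}$,

$$G(z)\le\kappa\big(\mathcal H(J)+\gamma v\Gamma(2\ell)/J\big)\le\kappa(Q^{-1/2}+2\gamma/Q)\tau\le\epsilon^2\tau .$$

The window is independent of $z$. Apply Lemma 2(a) with $u=(1+3\epsilon)\ell$, noting that $(1-\epsilon)u\ge(1+\epsilon)\ell$ and $k/(k-1)\le1+\epsilon$. Except with a further probability $e^{-(1+\epsilon)\ell}$,

$$U\le\epsilon\tau+(1+3\epsilon)(1+\epsilon)\tau\le(1+6\epsilon)\tau .$$

The two exceptional probabilities sum to at most $2e^{-A}(k/b)^{1+\epsilon}$. ∎

**Proof of Corollary 1.** We first claim:

$$K_t\le K\ \Longrightarrow\ \text{some level }J\le2K\text{ fails in some round }s\in(t-2K,t].\tag{8}$$

Suppose that there is no such failure. A level $J\le K$ then doubles within $J$ rounds and is not halved. So the level reaches $2K$ in fewer than $2K$ rounds. It cannot fall below $2K$ afterwards, since that requires a failure at level $2K$. This proves (8).

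For the pairs $(J,s)$ in (8), we have $s\ge3t/4\ge2J$, and $(s-3J,s]\subseteq(t-8K,t]$ is clean. Fix $J$ and $k\le J/Q$. The sentinel, the window and the threshold in (5) change only at multiples of $g(k)$. Hence there are at most $2K/g(k)+1\le5qK/k$ distinct tests for this pair. By Lemma 3,

$$\Pr[K_t\le K]\le Ce^{-A}\sum_{J\le2K}\ \sum_{k\in\mathcal K,\,k\le J}\frac Kk\Big(\frac kt\Big)^{1+\epsilon}\le Ce^{-A}\Big(\frac Kt\Big)^{1+\epsilon}.$$

Both sums are geometric, because $J$ runs over powers of two and $\mathcal K$ has $q$ elements per octave. ∎

### A.3 In Presence of Abrupt Drifts

**Proof of Lemma 4.** There are at most $M=\log_2(t/n)+3$ levels $J\in(n/8,t/2]$. For each, put $k_J=\min\{k_*,J/Q\}\in\mathcal K$. The window $W_{k_J}(t)$ is clean and disjoint from the training block of $z_J(t)$. Apply Lemma 2(b) conditionally on that block, and take a union bound over $J$. We obtain a standard $\zeta$ such that, for all these $J$,

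$$\frac{G(z_J(t))}{1+\epsilon}\le U(z_J(t),W_{k_J}(t))+\frac{2v\sqrt d\,(1+\ln M+\zeta)}{\epsilon k_J}.$$

By (2) and $k_J\le n$, we have $\tau_t(k_J)\ge2v\sqrt{d(\ln(t/n)+A)}/k_J$. If $K_t=J>n/8\ge K_0$, then level $J$ did not fail in round $t$. So $J\le t/2$ and $U\le(1+6\epsilon)\tau_t(k_J)$. Therefore

$$G(z_J(t))\le(1+\epsilon)\Big(1+6\epsilon+\frac{1+\ln M+\zeta}{\epsilon\sqrt{\ln(t/n)+A}}\Big)\tau_t(k_J).$$

The quantity $(1+\ln M)/\sqrt{\ln(t/n)+A}$ tends to $0$ as $A\to\infty$, uniformly in $t/n\ge1$. Since $(1+\epsilon)(1+6\epsilon)<1+8\epsilon$ and $\mathrm{Exc}\le G$, the lemma follows for large $A$. ∎

**Proof of Theorem 1.** We first count in rounds and assume $n\ge8K_0$. In this proof, $O(\epsilon)$ hides an absolute constant. The notation $o_A(1)$ means a bound that depends only on $\epsilon,\kappa,\gamma,A$ and tends to $0$ as $A\to\infty$.

Put $\tau_*=\tau_t(k_*)$. By (4), $\tau_*\le(1+O(\epsilon))\tau_t(n)$. The output lies within distance $r$ of the sentinel $z=z_{K_t}(t)$, so (1) gives

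$$\mathrm{Exc}(w_t)\le2\,\mathrm{Exc}(z)+16\kappa\,\tau_t(K_t/Q).\tag{9}$$

*Step 1: low levels.* Fix a level $K\le n/8$ and put $\ell=\ln(t/K)+A$. The training block of $z_K(t)$ is clean. By (A3) and $\Gamma(u)\le\Gamma(\ell)\max\{1,u/\ell\}$, there is a standard $\zeta_K$ with

$$\mathrm{Exc}(z_K(t))\le C\tau_t(K)\big(1+(\zeta_K-2\ell)_+\big).$$

Combining (9), Corollary 1 and (4),

$$\mathbb E[\mathrm{Exc}(w_t);K_t=K]\le C\tau_t(K)\big(\Pr[K_t\le K]+e^{-2\ell}\big)\le Ce^{-A}\tau_t(n)(K/n)^{\epsilon/2}.$$

The sum over all $K\le n/8$ is $o_A(1)\tau_t(n)$.

*Step 2: a good event.* Let $\mathcal E=\{K_t>n/8\}$, and write $K=K_t$ from now on. Let $\mathcal E'\subseteq\mathcal E$ be the event on which the following three statements also hold.

(i) $\mathrm{Exc}(z)\le(1+9\epsilon)\,\tau_t(\min\{k_*,K/Q\})$.

(ii) $\mathrm{Exc}(\bar w_{k_*})\le(1+\epsilon)\tau_*$. Here $\bar w_{k_*}$ is defined from $W_{k_*}(t)$, whether or not the algorithm computes it.

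(iii) For all pool models $w,w'$ and all $k\in\mathcal K\cap[K/Q^2,k_*]$, the difference $\mathcal R_{V_k(t)}(w)-\mathcal R_{V_k(t)}(w')$ is within $\delta$ of $\mathcal R(w)-\mathcal R(w')$.

We show that $\Pr[\mathcal E\setminus\mathcal E']=o_A(1)$. For (i), this is Lemma 4. For (ii), it follows from (A3), since $\Gamma(u)\le3\sqrt d(1+u)$ and $\tau_*\ge2v\sqrt{dA}/k_*$.

For (iii), condition on all training points. This fixes $K$ and the pool. Since $k_*<8K$, there are at most $C$ triples $(w,w',k)$. For a clean validation point $y$, the centered loss difference is

$$\int_0^1\big\langle(\nabla f_y-\nabla\mathcal R)(w'+\lambda(w-w')),\ w-w'\big\rangle\,d\lambda .$$

By Jensen's inequality and (A2), it is sub-Gaussian with variance proxy

$$4\nu^2r^2=128v\tau_t(K/Q)\le Cv\tau_t(K).$$

Each validation set in (iii) has at least $K/(2qQ^2)$ points. So one triple violates (iii) with probability at most $2\exp(-K\tau_t(K)/(Cv))\le2e^{-A/C}$, as required.

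On $\mathcal E$, we have $K/Q\ge k_*/(8Q)$. Hence (9), (4) and Lemma 4 give $\mathrm{Exc}(w_t)\le C(1+\zeta)\tau_*$. By the Cauchy–Schwarz inequality,

$$\mathbb E[\mathrm{Exc}(w_t);\mathcal E\setminus\mathcal E']=o_A(1)\tau_* .$$

*Step 3: the output on $\mathcal E'$.* Suppose first that $k_*<K/Q^2$. By (4) and (3),

$$Lr^2/2=8\kappa\tau_t(K/Q)\le8\kappa Q^{-1/2}\tau_*\le\epsilon^2\tau_* .$$

Then (1) and (i) give $\mathrm{Exc}(w_t)\le(\sqrt{1+9\epsilon}+\epsilon)^2\tau_*$.

Now suppose that $k_*\ge K/Q^2$. We claim that the pool contains a model with excess risk at most $(1+9\epsilon)\tau_*$. If $k_*\le K/Q$, the sentinel is such a model by (i). Otherwise $K/Q<k_*\le\min(8K,t)$, so $\bar w_{k_*}$ is a candidate. By (i) and (ii), both $z$ and $\bar w_{k_*}$ have excess risk at most $2\tau_t(K/Q)$. By (1), both are within $r/2$ of $w^*$. Thus $\bar w_{k_*}$ belongs to the pool, and (ii) proves the claim.

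Let $w^\circ$ minimize $\mathcal R$ over the pool. By (iii), it is acceptable at every grid length from $K/Q^2$ to $k_*$. The selection rule then forces $w_t$ to be acceptable at $k_*$. Using (iii) again,

$$\mathrm{Exc}(w_t)\le\mathrm{Exc}(w^\circ)+2\delta .$$

Since $K>k_*/8$, (4) gives $\delta\le64\epsilon\tau_*$. In both cases, therefore, $\mathrm{Exc}(w_t)\le(1+O(\epsilon))\tau_*$ on $\mathcal E'$.

Adding the three contributions and taking $A$ large, we obtain $\mathbb E\,\mathrm{Exc}(w_t)\le(1+O(\epsilon))\tau_t(n)$.

*Step 4: from rounds to points.* A stream of $t$ points has $t'\le t$ complete rounds. If its last $n$ points are clean, then so are its last $n'$ complete rounds, where $(n-3)/(1+1/q)\le n'\le n$. For $n$ at least a constant $n_0$, we have $n'\ge\max\{8K_0,n/(1+\epsilon)\}$. By (4),

$$\tau_{t'}(n')\le\tau_t(n')\le(1+\epsilon)^2\tau_t(n).$$

Running the algorithm with $\epsilon$ divided by an absolute constant completes the proof. ∎

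**Proof of Lemma 5.** The pool is drawn from $O(q\log Q)$ models.

Consider a doubling from level $K$ at round $s$. Suppose that the previous doubling was from level $K'$ at round $s'$. Only halvings occur in between, so $K\le2K'$. Hence $K/2$ divides both $s$ and $s'$, and $s-s'\ge K/2$. The first doubling has $s\ge K$. The levels from which doublings occur therefore sum to at most $2t$. Every halving undoes an earlier doubling, so all levels entered, counted with multiplicity, sum to $O(t)$.

On entering level $K$, the algorithm trains a sentinel and computes its gradients on the last $2K/Q$ rounds. This costs $O((1+\rho)K)$ gradients. The sentinel then stays fixed until the next change of level, and needs one gradient per round. With prefix sums of the gradients and of their squared norms, each test takes $O(d)$ operations. The test at length $k$ is repeated only at level changes and at multiples of $g(k)$, and $\sum_{k\in\mathcal K}1/g(k)=2q$.

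The candidates, their distances to the sentinel and their validation losses change only at level changes and at multiples of $K/(qQ^2)$. Recomputing them costs at most $C(1+\rho)K$ evaluations and $CdK$ other operations. Given these values, steps 3–5 take $C$ scalar operations per round. Summing these costs proves the lemma. ∎

### A.4 The Lower Bound

**Proof of Theorem 2.** Multiply the new mean, the output, and the average of the last $n$ points by $\sqrt n\,\mu/\nu$. Call the results $\vartheta$, $\hat w$ and $Y$. Then $Y\sim N(\vartheta,\mathrm{Id})$ and $\mathrm{Exc}(w_t)=\frac vn\|\hat w-\vartheta\|^2$. With $\ell=\ln(t/(Bn))$, the hypothesis reads $\mathbb E_0\|\hat w\|^2\le de^{-\ell}$.

Put $\beta=\epsilon/11$. The first $t-n$ points carry no information about $\vartheta$. A Gaussian prior of large variance therefore yields some $\vartheta\ne0$ with

$$\mathbb E_\vartheta\|\hat w-\vartheta\|^2\ge(1-\beta)d.\tag{10}$$

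Let $\pi_0=\inf_d\Pr[d\le\chi^2_d\le(1+\beta)d]$. This is positive, since every term is positive and the terms tend to $1/2$. Set $A''=\ln(1/(\pi_0\beta^3))$ and $A'=A''+4/\beta^3$.

If $\ell\le A'$, then (10) suffices. Otherwise put

$$u=\frac{\ell-A''}{1+7\beta}\ge\frac2{\beta^3},\qquad a=\Gamma(u)\ge\frac{\Gamma(\ell-A')}{1+7\beta}.$$

If $a<d$, then (10) again suffices. So assume $a\ge d$. Then $2u=a-d\ln(1+a/d)\ge(1-\ln2)a$, which gives $a\le7u$.

If $\vartheta$ is uniform on the sphere of radius $R$, the likelihood ratio of the whole stream against $\vartheta=0$ is

$$\Lambda_R=e^{-R^2/2}\,\mathbb E_\omega\cosh(R\langle\omega,Y\rangle),$$

where $\omega$ is a uniform unit vector. The second factor is nondecreasing in $R$. Averaging over $R^2\sim(a/d)\chi_d^2$ gives the likelihood ratio of a Gaussian prior. Restricting this average to $a\le R^2\le(1+\beta)a$, we get

$$\pi_0e^{-\beta a/2}\Lambda_{\sqrt a}\le\Big(1+\frac ad\Big)^{-d/2}\exp\frac{a\|Y\|^2}{2(a+d)}.$$

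Consequently, on the event $T=\{\|Y\|^2\le(1+\beta)(a+d)\}$,

$$\Lambda_{\sqrt a}\le\pi_0^{-1}e^{u+\beta a}\le\pi_0^{-1}e^{(1+7\beta)u}=\beta^3e^{\ell}.$$

Let $P$ be the law under the uniform prior on the sphere of radius $\sqrt a$. Under $P$, the variable $\|Y\|^2$ has mean $a+d$ and variance $2d+4a$. By Chebyshev's inequality and $a\ge2u$, we have $P(T^c)\le2/(\beta^2u)\le\beta$.

Let $E=\{\|\hat w\|^2\ge\beta^2a\}$. Markov's inequality gives $\Pr_0(E)\le e^{-\ell}/\beta^2$. Hence

$$P(E)\le P(T^c)+\beta^3e^\ell\,{\Pr}_0(E)\le2\beta .$$

Outside $E$, we have $\|\hat w-\vartheta\|^2\ge(1-\beta)^2a$. Some $\vartheta$ on the sphere therefore satisfies

$$\mathbb E_\vartheta\|\hat w-\vartheta\|^2\ge(1-2\beta)(1-\beta)^2a\ge(1-\epsilon)\max\{d,\Gamma(\ell-A')\}.\qquad∎$$

**Proof of Corollary 2.** For a constant $a\ge0$,

$$\Gamma(\ell+a)\le\min\{\Gamma(\ell)+\Gamma(a),\ (1+a/\ell)\Gamma(\ell)\},$$

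and $\Gamma(a)=O(\sqrt d)$. A bounded shift of $\ell$ therefore changes $\max\{d,\Gamma(\ell)\}$ by a factor $1+o(1)$ as $d+\ell\to\infty$. Part (a) now follows from Theorems 1 and 2.

The upper bound in (b) follows in the same way from $t/n\le t$. For the lower bound, (2) gives $c^*(t)\le4\ln t$ for $t\ge3$. If the drift-free ratio exceeds $4\ln t$, take $n=t$. Otherwise apply Theorem 2 with $B=4\ln t$ and $n=n_0$. The argument of $\Gamma$ is then $(1-o(1))\ln t$, and concavity finishes the proof. ∎

### A.5 Without Sub-Gaussian Noise

**Proof of Theorem 3.** Here $C$ depends on $\mu,L,h,D$.

*Variance.* Assumption (B) implies (A1), and the gradients are unbiased by convexity. The function $\psi=f_x-\mathcal R$ satisfies

$$\psi(w')\le\psi(w)+\langle\nabla\psi(w),w'-w\rangle+\tfrac L2\|w'-w\|^2 .$$

Minimizing over $w'$ gives $\|\nabla\psi(w)\|^2\le2L(\psi(w)-\inf\psi)\le4L\sup|\psi|$. By (B) with $k=1$, the gradient variance is at most $\sigma^2=2Lh$.

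*The variant.* There are no validation points and no candidates, and the output is the sentinel. Take $q=1$ in the definition of the grid, so that window lengths are powers of two. Let $Q\ge(18\kappa)^2$ be a fixed power of two. At time $s$, put

$$p=8\lfloor\log_2s\rfloor+16,\qquad\sigma_k^2=(L^2D^2+\sigma^2)p/k .$$

The lowest level $K_0(s)$ is the least power of two that is at least $Qp^2$. At the start of each round, the level is raised to $K_0(s)$ if it is smaller. Steps 1 and 2 of Algorithm 1 are then run with two changes.

- To train a sentinel at level $J$, split its block into $p$ groups of $\lfloor J/p\rfloor$ points and run the SGD of Lemma 1 on each. Among the $p$ results, keep the one around which the smallest ball contains more than half of them.
- Tests use the lengths $p\le k\le J/Q$. Split the window into $p$ groups of $\lfloor k/p\rfloor$ points and average the sentinel's gradients in each group. The test fails if at least half of these averages have norm above $7\sigma_k$.

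The argument of Lemma 5 gives constant amortized cost. The additional comparisons cost $O(p^2d)=O(Jd)$ per sentinel. Forced raises occur only when $s$ is a power of two, and each adds $O(\ln^2s)$ to the sum of the levels entered.

*Deviation bounds.* If $p$ independent events each have probability at most $2/y^2$, then at least half of them occur with probability at most $2^p(2/y^2)^{p/2}\le(3/y)^p$.

On a clean block, each SGD result $w$ has $\mathbb E\|w-w^*\|^2\le2\sigma_J^2/\mu^2$ by Lemma 1(a). Suppose that more than half of the results lie within distance $R$ of $w^*$. Then the selected ball has radius at most $2R$ and contains one of them, so its center is within $3R$ of $w^*$. Hence

$$\Pr[\|\nabla\mathcal R(z_J)\|>3\kappa y\sigma_J]\le(3/y)^p.\tag{11}$$

On a clean test window, each group average has mean squared error at most $2\sigma_k^2$. So, given the sentinel $z$,

$$\Pr[\text{at least half of the averages are farther than }y\sigma_k\text{ from }\nabla\mathcal R(z)]\le(3/y)^p.\tag{12}$$

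Take $y=6$ and note that $18\kappa\sigma_J\le\sigma_k$. A test with a clean block and a clean window then fails with probability at most $2\cdot2^{-p}\le2(2s)^{-8}$.

*Risk.* Let $n\ge8K_0(t)$. Implication (8) remains valid, since forced raises only increase the level. A union bound over at most $t^3$ triples $(s,J,k)$ with $s\ge t/2$ gives $\Pr[K_t\le n/8]\le2t^{-5}$.

For each level $J\in[K_0(t),n/8]$, the block of $z_J(t)$ is clean, and (11) gives $\mathbb E\|\nabla\mathcal R(z_J(t))\|^4\le C$. Apply the Cauchy–Schwarz inequality and sum over at most $t$ levels. This gives

$$\mathbb E[\|\nabla\mathcal R(w_t)\|^2;K_t\le n/8]\le C/t .$$

If $K_t=J>n/8$, the sentinel has passed the test at length $k_J=\min\{k_*,J/Q\}$. This window is clean, and $k_J\ge n/(8Q)\ge p$. By (12) and a union bound over at most $t\le2^p$ levels,

$$\Pr\big[K_t>n/8,\ \|\nabla\mathcal R(w_t)\|>(7+y)\sigma_{n/(8Q)}\big]\le(6/y)^p .$$

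Integrating this tail and adding the previous bound, we obtain $\mathbb E\|\nabla\mathcal R(w_t)\|^2\le C\ln t/n$.

Finally, let $w^*_{\mathcal S}$ minimize $\mathcal R_{\mathcal S}$. By smoothness and strong convexity,

$$\mathrm{SUBOPT}_{\mathcal S}(w_t)\le L\|w_t-w^*\|^2+L\|w^*-w^*_{\mathcal S}\|^2\le\frac L{\mu^2}\big(\|\nabla\mathcal R(w_t)\|^2+\|\nabla\mathcal R_{\mathcal S}(w^*)\|^2\big).$$

Since $\mathbb E\|\nabla\mathcal R_{\mathcal S}(w^*)\|^2\le\sigma^2/n$, the stated bound follows. It is at most $hn^{-\alpha}$ once $n^{1-\alpha}\ge C\ln t/h$. Because $1/(1-\alpha)\ge2$, a waiting time of order $(\ln t)^{1/(1-\alpha)}$ also ensures $n\ge8K_0(t)$. ∎
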